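# On the gain from weighting in spline approximation of sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted least squares splines have been proposed for sliced inverse regression (SIR) with heteroscedastic inverse errors. We ask how much the weights can gain. Let the splines have order $m$, and let the inverse covariance function be continuous and positive definite. The supremum of the total standardized variance reduction, over all designs, knots and increasing transformations of the response, is exactly $m$ times an explicit quadratic variation of that function. For a single coordinate we also bound all the relative variances by majorization. This gives an inequality of Bloomfield–Watson type that is free of the number of knots. We then compare the weighted and unweighted SIR matrices in finite samples, under variation and moment conditions. For regular nondegenerate models with sub-Gaussian errors and undersmoothing knots, the two are root-$n$ equivalent uniformly over data-driven weights of bounded ratio and bounded $q$-variation if $q<2$, but not if $q=2$.

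**Keywords:** heteroscedasticity, Kantorovich inequality, majorization, quadratic variation, sliced inverse regression, spline

**MSC(2020):** 62H12, 62G08, 15A42

## 1 Introduction

Let $Y\in[0,1]$ be a response and $X$ a $p$-dimensional predictor, and put
$$f(y)=E(X|Y=y),\qquad \Sigma(y)=\mathrm{Cov}(X|Y=y).$$
When $Y$ depends on $X$ only through $B^{\mathrm T}X$, sliced inverse regression (SIR, see [1]) estimates directions in the span of $B$ from $\Lambda=\mathrm{Cov}(f(Y))$. Root-$n$ theory is available for slicing [2, 3], kernel smoothing [4] and canonical correlation with a spline basis [5].

Concerned that these methods lose efficiency when $\Sigma$ is not constant, Zhu and Yu [6] proposed fitting each coordinate of $f$ by a weighted least squares spline. However, they reported the same limit law with and without weights. This raises a question: *what is the most that weighting a spline fit can ever gain?*

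Two lines of work bear on it. The first is asymptotic. Jones [7] advised against weighting in kernel regression, and the local theory of regression splines is developed in [8, 9] for regular designs. The second concerns finite samples and arbitrary regressors. Bloomfield and Watson [10] and Knott [11] found the minimum determinant efficiency of least squares. Trace, canonical correlation and majorization versions appear in [12–15], and Bryan, Zhou and Li [16] characterized the weights that improve on least squares for every design. For a fixed ratio of variances, the sharp trace and determinant bounds grow linearly and exponentially, respectively, with the number of regressors.

We show that for splines the order $m$ takes the place of the number of regressors, and we find the exact worst case. It depends on the order in which the variances occur along the response axis. The total gain is bounded if and only if $\Sigma$ has finite quadratic variation. To our knowledge, these are the first sharp bounds of this kind that hold for all designs and all knots.

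The second part of the paper treats the SIR matrix. We bound the effect of weighting for any number of knots. We also allow weights computed from the same data, as the variance functions are in the data analysis of [6].

Section 2 deals with the fitted curves and Section 3 with the SIR matrix. Section 4 gives examples. The assumptions and proofs are collected in the Appendix.

## 2 Weighted spline approximation

Throughout, we condition on the responses $y_1\le\dots\le y_n$. The predictors $x_i$ are then independent, with means $f(y_i)$ and covariances $\Sigma(y_i)$.

A spline of order $m\ge1$ is a $C^{m-2}$ piecewise polynomial of degree less than $m$ on $[0,1]$, with $k_0$ distinct interior knots. Knot intervals are half-open on the right, except the last. The case $m=1$ is slicing.

Since $\Lambda$ is invariant under increasing transformations of $Y$, the spline may be fitted in $T(Y)$ for an increasing homeomorphism $T$ of $[0,1]$; compare [6, Remark 5.1]. A *configuration* is a choice of $n$, the $y_i$, the knots and $T$. The vectors $(s(T(y_i)))_{i\le n}$, with $s$ a spline, form a subspace $\mathcal S\subset\mathbb R^n$ of dimension $J\le k_0+m$. Let the columns of $U$ be an orthonormal basis of $\mathcal S$, and put $P=UU^{\mathrm T}$.

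### 2.1 The total gain

In this section $\Sigma$ is continuous and positive definite on $[0,1]$. Write $\mathbf U=U\otimes I_p$ and $\mathbf\Sigma=\mathrm{diag}(\Sigma(y_1),\dots,\Sigma(y_n))$. The coefficients of the unweighted fit $\hat f$ and of the generalized least squares fit $\hat f_*$ have covariances
$$\Gamma_0=\mathbf U^{\mathrm T}\mathbf\Sigma\mathbf U,\qquad \Gamma_*=(\mathbf U^{\mathrm T}\mathbf\Sigma^{-1}\mathbf U)^{-1}.$$
By the Gauss–Markov theorem, no nonrandom scalar or matrix weights improve on $\Gamma_*$. The largest total standardized variance reduction is therefore
$$G=\sum_{i=1}^n\mathrm{tr}\big[\Sigma(y_i)^{-1}\{\mathrm{Cov}\,\hat f(y_i)-\mathrm{Cov}\,\hat f_*(y_i)\}\big]=\mathrm{tr}(\Gamma_*^{-1}\Gamma_0)-pJ .$$
On this scale the total variance of $\hat f_*$ is $pJ$. Approximation bias is not included in $G$.

Consider families of intervals
$$0\le a_1\le b_1\le a_2\le\dots\le a_u\le b_u\le1. \tag{2.1}$$
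Define
$$d(A,A')=\tfrac14\mathrm{tr}(A^{-1}A'+A'^{-1}A-2I_p),\qquad \mathcal V(\Sigma)=\sup\sum_{j=1}^u d(\Sigma(a_j),\Sigma(b_j)),$$
where the supremum is over all $u$ and all families (2.1).

**Theorem 1.** *Let $\Sigma$ be continuous and positive definite. The supremum of $G$ over all configurations of order $m$ is*
$$\sup G=m\,\mathcal V(\Sigma), \tag{2.2}$$
*where both sides may be infinite. If $T$ is restricted to the identity, the supremum lies between $\mathcal V(\Sigma)$ and $m\mathcal V(\Sigma)$.*

On the range of $\Sigma$, the quantity $d(A,A')=\frac14\mathrm{tr}\{A^{-1}(A-A')A'^{-1}(A-A')\}$ is comparable to the squared Frobenius norm $\|A-A'\|_F^2$. So, with or without transformations, the gain is bounded exactly when $\Sigma$ has finite quadratic variation, taken as a supremum over partitions. In that case the relative gain $G/(pJ)$ is $O(1/J)$, however the observations and knots are placed.

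### 2.2 Eigenvalues of the relative covariance

Now consider one coordinate, so that $p=1$ and $\Sigma=w$ is scalar. Write the eigenvalues of $\Gamma_*^{-1}\Gamma_0$ as
$$\cosh^2(\theta_j/2),\qquad \theta_1\ge\dots\ge\theta_J\ge0,$$
and put $\theta_j=0$ for $j>J$. Let $L_u$ be the supremum of $\sum_j|\log w(b_j)-\log w(a_j)|$ over families (2.1) of $u$ intervals. Put $L_0=0$ and $\ell_u=L_u-L_{u-1}\ge0$.

**Theorem 2.** *Let $w$ be continuous and positive. For every configuration of order $m$ and every $r\ge1$,*
$$\sum_{j=1}^r\theta_j\le\sum_{j=1}^r\ell_{\lceil j/m\rceil}. \tag{2.3}$$
*If $r$ is a multiple of $m$, the right side is the supremum of the left side over all configurations. Moreover,*
$$\frac{\det\Gamma_0}{\det\Gamma_*}\le\prod_{u\ge1}\cosh^{2m}(\ell_u/2). \tag{2.4}$$
*If $w$ has at most two monotone pieces, the right side of (2.4) is the supremum of the left side over all configurations.*

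Since $\cosh a\cosh b\le\cosh(a+b)$ for $a,b\ge0$, the product is at most $\cosh^{2m}(L/2)$, where $L$ is the total variation of $\log w$. We do not determine the exact supremum in (2.4) for general $w$, or the exact supremum of $G$ when $m\ge2$ and $T$ is the identity.

## 3 Estimating the SIR matrix

Take $EX=0$ and $n\ge2$, and absorb $T$ into the response. Let $\mathbf x_l=\mathbf f_l+\mathbf e_l\in\mathbb R^n$ collect the $l$th coordinates of $x_i=f(y_i)+e_i$. For a positive vector $w$, put
$$W=\mathrm{diag}(w),\qquad H_w=U(U^{\mathrm T}W^{-1}U)^{-1}U^{\mathrm T}W^{-1}.$$
Following [6], each coordinate has its own weight $w_l$, which need not be its true variance. The unweighted and weighted estimators are
$$(\Lambda_n)_{kl}=\frac1n\mathbf x_k^{\mathrm T}P\mathbf x_l,\qquad (\Lambda_{wn})_{kl}=\frac1n(H_{w_k}\mathbf x_k)^{\mathrm T}(H_{w_l}\mathbf x_l).$$

We write $\|\cdot\|$ for the Euclidean or operator norm. The $q$-variation of $v\in\mathbb R^n$ is
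$$|v|_q=\max_{i_1<i_2<\cdots}\Big(\sum_j|v_{i_{j+1}}-v_{i_j}|^q\Big)^{1/q}.$$
For a fixed $M>1$, let $\mathcal W_q=\{w\in[1/M,M]^n:|w|_q\le M\}$. Let $h$ be the largest fraction of the observations in one knot interval, and let
$$\rho=\max_l n^{-1/2}\|(I-P)\mathbf f_l\|$$
be the approximation error. The positive constants $c,C$ depend only on $m,p,M,q$. Conditions (i)–(v) are listed in Subsection 5.1.

### 3.1 Nonrandom weight case

**Theorem 3.** *Assume (i)–(iii). For any design and knots, and any nonrandom $w_1,\dots,w_p\in\mathcal W_2$,*
$$E\|\Lambda_{wn}-\Lambda_n\|\le C\sqrt h\,(\rho+n^{-1/2}).$$

### 3.2 Data-driven weight case

Let $\Delta_q=\sup\|\Lambda_{wn}-\Lambda_n\|$, where the supremum is over $w_1,\dots,w_p\in\mathcal W_q$. This covers every rule that selects weights from $\mathcal W_q$ after seeing the data.

**Theorem 4.** (a) *Let $1<q<2$ and assume (i) and (iv). For any design and knots,*
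$$E\Delta_q\le C\big(\rho\sqrt h+n^{-1/2}h^{1/q-1/2}\log n\big).$$

(b) *Let $1\le q\le2$ and assume (i), (ii) and (v). There is $c>0$ such that, whenever $n\rho^2\le J\le cn$,*
$$\Pr\big(\Delta_q\ge c\,n^{-1/2}J^{-(1/q-1/2)}\big)\ge c .$$

To interpret these bounds, suppose that $f\in C^m[0,1]$, that $Y$ has a density bounded away from zero and infinity, and that there are $k_0\asymp n^\gamma$ equally spaced knots with $1/(2m+1)<\gamma<1$. With probability tending to one, $h\asymp1/J\asymp n^{-\gamma}$ and $\rho=O(n^{-m\gamma})$.

The bounds in Theorems 3 and 4(a) are then $o(n^{-1/2})$, so any root-$n$ limit law for $\Lambda_n$ also holds for $\Lambda_{wn}$. By Theorem 4(b), uniform equivalence fails at $q=2$. If $\gamma\ge1/(2m)$ and $1<q<2$, the two bounds of Theorem 4 agree up to the logarithm. For comparison, [6] treats nonrandom weights and $1/(2m)<\gamma<1/2$, without our variation conditions on the weights and on $\Sigma$.

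## 4 Illustrative examples

### 4.1 Monotone variance functions

Let $p=1$ and let the variance be monotone, with ratio $\kappa$ between its extreme values. Theorems 1 and 2 give
$$\sup G=m\,\frac{(\kappa-1)^2}{4\kappa},\qquad \sup\frac{\det\Gamma_0}{\det\Gamma_*}=\Big\{\frac{(\kappa+1)^2}{4\kappa}\Big\}^m .$$
For $J$ unrestricted regressors, the sharp bounds have $J$ in place of $m$. With $\kappa=4$ and $J=20$, they are $11.25$ and about $7500$. For cubic splines they are $2.25$ and about $5.96$, whatever the number of knots.

### 4.2 Estimated variance functions

Let $\hat w$ be a continuous piecewise polynomial of bounded degree with $N$ pieces, where $N$ may be chosen by cross validation. Its $q$-variation on $[0,1]$ is attained on a subset of its $O(N)$ turning points and endpoints. Hence, for any function $w$,
$$|\hat w|_q\le|w|_q+O(N^{1/q})\,\|\hat w-w\|_\infty .$$

Suppose that $w$ has bounded variation, that $N\le n^{1/2-\epsilon}$ for some $\epsilon>0$, and that $\|\hat w-w\|_\infty=O_p(\sqrt{N\log n/n}+1/N)$. Then $|\hat w|_q=O_p(1)$ for some $q<2$. After truncation to a fixed compact interval in $(0,\infty)$, $\hat w$ lies in $\mathcal W_q$ with arbitrarily high probability for large $M$. Theorem 4(a) therefore applies, whether or not $w$ is the true variance.

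## 5 Appendix

### 5.1 Some assumptions

Conditions (i)–(iv) refer to all $k,l\le p$ and $i\le n$.

(i) $\|\mathbf f_l\|_\infty\le M$ and $|\mathbf f_l|_2\le M$;

(ii) $Ee_{li}^4\le M$;

(iii) the vector $(\Sigma_{kl}(y_i))_{i\le n}$ has $2$-variation at most $M$;

(iv) $E\exp(te_{li})\le\exp(Mt^2)$ for all real $t$;

(v) for some $l$, $\|\mathbf f_l\|^2\ge n/M$ and $\min_i\Sigma_{ll}(y_i)\ge1/M$.

**Remark 5.1.** Conditions (i) and (iii) hold, for large $M$, if $f$ and $\Sigma$ have bounded variation or are Hölder continuous with exponent $1/2$. Condition (v) only excludes degenerate models from the lower bound. Theorems 1 and 2 use none of these conditions.

### 5.2 Proofs of theorems

Write $R=2P-I$, a symmetric orthogonal matrix. The lemmas used here are proved in Subsection 5.3.

**Proof of Theorem 1.** We have
$$\mathrm{tr}(\Gamma_*^{-1}\Gamma_0)=\sum_{i,j}P_{ij}^2\,\mathrm{tr}\{\Sigma(y_i)^{-1}\Sigma(y_j)\},\qquad J=\sum_{i,j}P_{ij}^2 .$$
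Therefore
$$G=\sum_{i<j}R_{ij}^2\,d(\Sigma(y_i),\Sigma(y_j)), \tag{5.1}$$
and Lemma 5.1 gives $G\le m\mathcal V(\Sigma)$.

By continuity, it suffices for the lower bounds to consider families (2.1) with strict inequalities. The configurations of Lemma 5.2 satisfy $G\to m\sum_jd(\Sigma(a_j),\Sigma(b_j))$. This proves (2.2).

Now let $T$ be the identity, and put $m$ knots in each gap $(b_j,a_{j+1})$. As in Lemma 5.2, the splines restrict to arbitrary, unrelated polynomials of degree less than $m$ on the intervals $[a_j,b_j]$. Place one observation at each endpoint of $[a_j,b_j]$. Place $N$ observations at each of $m-1$ distinct interior points, chosen symmetrically about its midpoint.

The polynomial of degree $m-1$ vanishing at these interior points can be scaled to have modulus $2^{-1/2}$ at both endpoints. Adjoin to it $N^{-1/2}$ times the Lagrange polynomials of the interior points. As $N\to\infty$, this basis becomes orthonormal, and the adjoined functions tend to zero at the endpoints. Thus the entry of $R$ joining $a_j$ and $b_j$ tends to $\pm1$. By (5.1), $\liminf G\ge\sum_jd(\Sigma(a_j),\Sigma(b_j))$. ∎

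**Proof of Theorem 2.** We use compound matrices and complex interpolation, both standard tools for matrix inequalities. Put $W=\mathrm{diag}(w(y_i))$ and $Q=W^{-1/2}PW^{1/2}$. Then $Q$ is idempotent, and the nonzero eigenvalues of $QQ^{\mathrm T}$ are those of $\Gamma_*^{-1}\Gamma_0$.

In an orthonormal basis adapted to its range, $Q=\begin{pmatrix}I&A\\0&0\end{pmatrix}$. A singular value decomposition of $A$ splits $Q$ into scalar blocks $0$ or $1$ and blocks
$$\begin{pmatrix}1&\sinh(\theta_j/2)\\0&0\end{pmatrix},\qquad\theta_j>0 .$$
The corresponding block of $2Q-I=W^{-1/2}RW^{1/2}$ has singular values $e^{\pm\theta_j/2}$. All other singular values equal one.

The right side of (2.3) is nondecreasing in $r$, so we may assume $\theta_r>0$. Let $\Psi(z)$ be the matrix of $r\times r$ minors of $W^{-z/2}RW^{z/2}$. Its norm is the product of the $r$ largest singular values of that matrix. Hence
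$$\|\Psi(1)\|=\exp\Big(\frac12\sum_{j\le r}\theta_j\Big),\qquad \|\Psi(z)\|=1\quad\text{if }\mathrm{Re}\,z=0 .$$

For an index set $\mathcal I$, put $g(\mathcal I)=\sum_{i\in\mathcal I}\log w(y_i)$. The entries of $\Psi(z)$ are $\det R_{\mathcal I,\mathcal I'}\exp\{z(g(\mathcal I')-g(\mathcal I))/2\}$. Let
$$\beta=\max\{g(\mathcal I')-g(\mathcal I):|\mathcal I|=|\mathcal I'|=r,\ \det R_{\mathcal I,\mathcal I'}\ne0\}.$$
Then $e^{-z\beta/2}\Psi(z)$ is entire, bounded on $\mathrm{Re}\,z\ge0$, and of norm one on the imaginary axis. The Phragmén–Lindelöf principle bounds its norm at $z=1$ by one. Thus $\sum_{j\le r}\theta_j\le\beta$.

Take $\mathcal I=\{i_1<\dots<i_r\}$ and $\mathcal I'=\{i'_1<\dots<i'_r\}$ attaining $\beta$. The rows of $R_{\mathcal I,\mathcal I'}$ with index at most $a$ are independent. By Lemma 5.1, their restriction to the columns beyond $a$ has rank at most $m$. Therefore
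$$|\mathcal I\cap[1,a]|\le|\mathcal I'\cap[1,a]|+m .$$
Taking $a=i_{j+m}$ gives $i'_j\le i_{j+m}$, and by symmetry $i_j\le i'_{j+m}$. So
$$\max(i_j,i'_j)\le\min(i_{j+m},i'_{j+m}).$$

Within each residue class of $j$ modulo $m$, the intervals with endpoints $y_{i_j},y_{i'_j}$ thus form a family (2.1). If $r=mu+v$ with $0\le v<m$, it follows that
$$\beta\le vL_{u+1}+(m-v)L_u=\sum_{j\le r}\ell_{\lceil j/m\rceil}.$$
This proves (2.3).

Weak majorization implies the corresponding inequality for sums of any increasing convex function [17, Chapter II]. The function $2\log\cosh(t/2)$ on $[0,\infty)$ gives (2.4).

In the configurations of Lemma 5.2, the $\theta_j$ converge to the numbers $|\log w(b_j)-\log w(a_j)|$, each repeated $m$ times. This proves sharpness for $r=mu$. If $w$ has at most two monotone pieces, the nonzero $\ell_u$ are the absolute increments of $\log w$ on those pieces. Letting the intervals approach the pieces proves sharpness of (2.4). ∎

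**Proof of Theorem 3.** Put $D_w=H_w-P$. Since $H_wP=P$,
$$D_w=U(U^{\mathrm T}W^{-1}U)^{-1}U^{\mathrm T}W^{-1}(I-P)=PD_w(I-P). \tag{5.2}$$
Consequently,
$$n(\Lambda_{wn}-\Lambda_n)_{kl}=\mathbf x_k^{\mathrm T}D_{w_l}\mathbf x_l+\mathbf x_l^{\mathrm T}D_{w_k}\mathbf x_k+(D_{w_k}\mathbf x_k)^{\mathrm T}(D_{w_l}\mathbf x_l). \tag{5.3}$$

Lemma 5.3 gives $\rho\le C\sqrt h$. With $w'=\mathbf 1$, it also gives $\|D_w^{\mathrm T}\mathbf f_k\|\le C\sqrt{nh}$ for $w\in\mathcal W_2$. By (5.2), $\|D_w\mathbf f_l\|\le C\sqrt n\rho$. Hence, uniformly on $\mathcal W_2$,
$$|\mathbf f_k^{\mathrm T}D_w\mathbf f_l|+\|D_w\mathbf f_l\|^2\le Cn\rho\sqrt h. \tag{5.4}$$
For nonrandom $w$, the same bounds give
$$E|\mathbf f_k^{\mathrm T}D_w\mathbf e_l|+E|\mathbf e_k^{\mathrm T}D_w\mathbf f_l|\le C\sqrt{nh}.$$

For any $V=\mathrm{diag}(v)$, Lemma 5.1 yields
$$\|PV(I-P)\|_F^2=\sum_{i<j}P_{ij}^2(v_i-v_j)^2\le\frac m4|v|_2^2 . \tag{5.5}$$
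Taking $V=W^{-1}$ shows that $\|D_w\|_F\le C$, so $E\|D_w\mathbf e_l\|^2\le C$. Taking $V=\mathrm{diag}(\Sigma_{kl}(y_i))$ and using (5.2) and (iii), we get
$$|E\,\mathbf e_k^{\mathrm T}D_w\mathbf e_l|=|\mathrm{tr}\{D_w(I-P)VP\}|\le C.$$

Group the terms of $\mathbf e_k^{\mathrm T}D_w\mathbf e_l$ by unordered pairs of observation indices. Distinct groups are uncorrelated, so (ii) bounds the variance by $C\|D_w\|_F^2\le C$. Substitution in (5.3), together with $nh\ge1$, completes the proof. ∎

**Proof of Theorem 4(a).** We use chaining. The role of $q<2$ parallels Dudley's theorem [18] that bounded $q$-variation classes are Donsker.

Fix $w\in\mathcal W_q$, and let $\omega_i$ be the $q$th power of the $q$-variation of its first $i$ entries. Then $\omega_i$ is nondecreasing, $\omega_i\le M^q$, and $|w_i-w_{i'}|^q\le|\omega_i-\omega_{i'}|$. Put $j_0=\lceil\log_2n\rceil$, $w^0=\mathbf 1$ and $w^{j_0}=w$.

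For $1\le j<j_0$, divide $[0,M^q]$ into $2^j$ equal intervals, and group the indices according to the interval containing $\omega_i$. On each of these blocks, replace $w$ by its first value, rounded to a grid of $2^j$ equally spaced points in $[1/M,M]$. Call the result $w^j$.

Then $\|w-w^j\|_\infty\le C2^{-j/q}$, and $w^j-w^{j-1}$ has at most $2^{j+1}$ constant blocks. Hence, for $1\le j\le j_0$,
$$\|w^j-w^{j-1}\|_\infty\le C2^{-j/q},\qquad|w^j-w^{j-1}|_2\le C2^{j/2-j/q}.$$
Summing the second bound gives $|w^j|_2\le C$. Put $A_j=H_{w^j}-H_{w^{j-1}}$, so that $D_w=\sum_jA_j$. Lemma 5.3 and $\|\mathbf f_l\|\le M\sqrt n$ give
$$\|A_j\|\le C2^{-j/q},\qquad\|A_j\mathbf f_l\|+\|A_j^{\mathrm T}\mathbf f_l\|\le C\sqrt n\,2^{-j/q}\min(1,\sqrt{2^jh}).$$

For $j<j_0$, at most $\exp(C2^j\log n)$ matrices $A_j$ arise as $w$ varies. Each has rank at most $m2^{j+1}$, by (5.2) and Lemma 5.1. Let $\Pi$ project onto the sum of the row and column spaces of such a matrix. Let $Z_j$ be the maximum of $\|\Pi\mathbf e_l\|$ over these projections and over $l$.

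A unit sphere in dimension $s$ has a $1/2$-net of size at most $5^s$. So $Z_j$ is at most twice a maximum of $\exp(C2^j\log n)$ variables $|v^{\mathrm T}\mathbf e_l|$ with $\|v\|=1$. By (iv),
$$EZ_j^2\le C2^j\log n.$$
The same bound holds for $Z_{j_0}=\max_l\|\mathbf e_l\|$.

Summing over $j$, with Minkowski's inequality in the second line, we obtain
$$E\sup_w|\mathbf e_k^{\mathrm T}D_w\mathbf e_l|\le C\sum_j2^{-j/q}EZ_j^2\le Cn^{1-1/q}\log n,$$
$$E\sup_w\|D_w\mathbf e_l\|^2\le C\Big\{\sum_j2^{-j/q}(EZ_j^2)^{1/2}\Big\}^2\le C\log n,$$
and
$$\begin{aligned}E\sup_w\big(|\mathbf f_k^{\mathrm T}D_w\mathbf e_l|+|\mathbf e_k^{\mathrm T}D_w\mathbf f_l|\big)&\le C\sqrt{n\log n}\sum_j2^{j/2-j/q}\min(1,\sqrt{2^jh})\\&\le C\sqrt{n\log n}\;h^{1/q-1/2}.\end{aligned}$$
The last sum is geometric on each side of $2^j=1/h$. Since $h\ge1/n$ and $\mathcal W_q\subset\mathcal W_2$, the result follows from (5.3) and (5.4). ∎

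**Proof of Theorem 4(b).** Use the coordinate in (v) and drop its index. Put $N=\nu J$, where the integer $\nu$ is fixed below, and take $c\le1/\nu$. Split the indices into $N$ consecutive blocks of size at most $2n/N$, with coordinate projections $F_1,\dots,F_N$. Define
$$\mathbf r=(I-P)\mathbf x,\qquad v_b=(I-P)F_bP\mathbf f,\qquad\zeta_b=v_b^{\mathrm T}\mathbf x,\qquad A=\sum_b|\zeta_b|.$$

We first bound $A$ from below. Since $\|F_b\mathbf f\|\le M\sqrt{2n/N}$ and $\|\mathbf f\|^2\ge n/M$, we have $\sum_b\|F_b\mathbf f\|\ge M^{-2}\sqrt{nN/2}$. Also $\sum_b\|PF_b\|_F^2=J$ and $\|(I-P)\mathbf f\|^2\le J$. The Cauchy–Schwarz inequality then gives
$$\begin{aligned}\sum_b\|v_b\|&\ge\sum_b\big(\|F_b\mathbf f\|-\|PF_b\mathbf f\|-\|F_b(I-P)\mathbf f\|\big)\\&\ge M^{-2}\sqrt{nN/2}-(M+1)\sqrt{nJ}.\end{aligned}$$
Fix $\nu$ so large that the last expression is at least $M^{-2}\sqrt{nN}/2$.

For $\eta=v_b^{\mathrm T}\mathbf e$, Hölder's inequality, (ii) and (v) give
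$$2E|\zeta_b|\ge E|\eta|\ge(E\eta^2)^{3/2}(E\eta^4)^{-1/2}\ge\|v_b\|/C .$$
Thus $EA\ge\sqrt{nN}/C$. Moreover, $\sum_b\|v_b\|\le M\sqrt{nN}$ and $\sum_b|v_b^{\mathrm T}\mathbf f|\le M\sqrt{nJ}$, so $EA^2\le CnN$. By the Paley–Zygmund inequality, there is $c_1>0$ with
$$\Pr(A\ge2c_1\sqrt{nN})\ge2c_1. \tag{5.6}$$

Choose signs $\xi_b=\pm1$ with $\xi_b\zeta_b=|\zeta_b|$, and put
$$\Xi=\sum_b\xi_bF_b,\qquad\delta=\epsilon N^{-1/q},\qquad W^{-1}=I+\delta\Xi .$$
For a small fixed $\epsilon\le1/2$, this weight belongs to $\mathcal W_q$. By (5.2), $D_w\mathbf x=\delta U(I+\delta U^{\mathrm T}\Xi U)^{-1}U^{\mathrm T}\Xi\mathbf r$. Since $(P\mathbf f)^{\mathrm T}\Xi\mathbf r=A$,
$$\mathbf x^{\mathrm T}D_w\mathbf x\ge\delta(A-A'),\qquad A'=(\|P\mathbf e\|+2\delta\|\mathbf x\|)\,\|P\Xi\mathbf r\| .$$

By Lemma 5.1, the row space of $P\Xi(I-P)$ lies in a nonrandom space of dimension at most $mN$, whatever the signs. If $\Pi$ projects onto this space, then $\|P\Xi\mathbf r\|\le\sqrt J+\|\Pi\mathbf e\|$. Hence $E\|P\Xi\mathbf r\|^2\le CN$, and
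$$EA'\le C\sqrt{nN}\,(\sqrt{J/n}+\epsilon).$$

For $\epsilon$ and $c$ small enough, Markov's inequality gives $\Pr(A'>c_1\sqrt{nN})\le c_1$. When $k=l$, the last term in (5.3) is nonnegative. By (5.6), with probability at least $c_1$,
$$\Delta_q\ge2c_1\delta\sqrt{N/n}=2c_1\epsilon\,n^{-1/2}(\nu J)^{1/2-1/q}.\qquad∎$$

### 5.3 Useful lemmas

The rank statement below is akin to the classical fact that inverses of banded matrices have off-diagonal blocks of low rank; see [19].

**Lemma 5.1.** *Let $E_a$ project $\mathbb R^n$ onto its first $a$ coordinates. Then $E_aR(I-E_a)$ and $PE_a(I-P)$ have rank at most $m$. For any numbers $c_{ij}\ge0$,*
$$\sum_{i<j}R_{ij}^2c_{ij}\le m\max_{i_1<i_2<\cdots}\sum_sc_{i_si_{s+1}} .$$

*Proof.* Consider the splines whose polynomial piece on the knot interval containing $T(y_a)$ is zero. Their evaluations form a subspace $\mathcal S_0$ of codimension at most $m$ in $\mathcal S$. Setting such a spline to zero on the right of that interval gives another such spline. Thus $E_a\mathcal S_0\subset\mathcal S_0$, and the orthogonal projection $P_0$ onto $\mathcal S_0$ commutes with $E_a$. Therefore
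$$E_aR(I-E_a)=2E_a(P-P_0)(I-E_a),\qquad PE_a(I-P)=(P-P_0)E_a(I-P),$$
and both ranks are at most $m$. Since $\|R\|=1$, it follows that $\sum_{i\le a<j}R_{ij}^2\le m$.

Let $\omega_j$ be the maximum in the statement, restricted to indices at most $j$. Then $\omega_1=0$, the sequence is nondecreasing, and $c_{ij}\le\omega_j-\omega_i$. Hence
$$\sum_{i<j}R_{ij}^2c_{ij}\le\sum_{a<n}(\omega_{a+1}-\omega_a)\sum_{i\le a<j}R_{ij}^2\le m\,\omega_n.\qquad∎$$

**Lemma 5.2.** *Let $\Sigma$ be continuous and positive definite, and let all inequalities in (2.1) be strict. There is a sequence of configurations with $J=mu$ along which the eigenvalues of $\Gamma_*^{-1}\Gamma_0$ converge to those of*
$$\tfrac14\{\Sigma(a_j)^{-1}+\Sigma(b_j)^{-1}\}\{\Sigma(a_j)+\Sigma(b_j)\},\qquad j=1,\dots,u,$$
*each repeated $m$ times.*

*Proof.* On the transformed axis, take $u$ disjoint closed intervals in $(0,1)$, with $m$ distinct knots in each gap between them. For distinct $t_1,\dots,t_m$, the powers $(z-t_i)^{m-1}$ span the polynomials of degree less than $m$. The truncated power basis therefore shows that the splines restrict to arbitrary, unrelated polynomials of that degree on the $u$ intervals.

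Let $N\ge2$ be an integer. In a suitable affine coordinate $z$ on each interval, put $N^{m^2-k^2}$ observations at each of $z=\pm N^k$, for $0\le k<m$. The moments of the positive half are $\mu_s=\sum_kN^{m^2-k^2+sk}$. They satisfy $\mu_s\le mN^{m^2+s^2/4}$, and $\mu_{2i}\ge N^{m^2+i^2}$ for $0\le i<m$. Thus
$$\frac{\mu_{i+i'}}{\sqrt{\mu_{2i}\mu_{2i'}}}\le mN^{-(i-i')^2/4}\to0\qquad(i\ne i',\ N\to\infty).$$
The basis $z^i/\sqrt{\mu_{2i}}$ is therefore asymptotically orthonormal on the positive half and on the negative half separately.

For large $N$, choose an increasing piecewise linear $T$ as follows. The negative points of the $j$th interval are images of responses within $1/N$ of $a_j$, and its positive points are images of responses within $1/N$ of $b_j$.

Let $Z$ be the design matrix in the above basis, and take $U=Z(Z^{\mathrm T}Z)^{-1/2}$. Then $Z^{\mathrm T}Z\to2I$, and $\mathbf U^{\mathrm T}\mathbf\Sigma^{\pm1}\mathbf U$ is block diagonal. By continuity of $\Sigma$, its $j$th block tends to
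$$I_m\otimes\tfrac12\{\Sigma(a_j)^{\pm1}+\Sigma(b_j)^{\pm1}\}.$$
Multiplying the two limits proves the lemma. ∎

**Lemma 5.3.** *For every $v\in\mathbb R^n$, $\|(I-P)v\|\le m\sqrt{nh}\,|v|_2$. If (i) holds and $w,w'\in[1/M,M]^n$, then $A=H_w-H_{w'}$ satisfies $\|A\|\le C\|w-w'\|_\infty$ and*
$$\|A\mathbf f_l\|+\|A^{\mathrm T}\mathbf f_l\|\le C\sqrt{nh}\,\big\{(1+|w|_2)\|w-w'\|_\infty+|w-w'|_2\big\}.$$

*Proof.* The B-splines $N_j$ are nonnegative and sum to one, and each vanishes outside at most $m$ consecutive knot intervals [20]. Let $\mathcal B_j$ be the set of indices of the observations in those intervals. Then $|\mathcal B_j|\le mnh$, and the sets $\mathcal B_j$ in one residue class modulo $m$ are disjoint.

Let $c_j$ be any value of $v$ on $\mathcal B_j$, or zero if $\mathcal B_j$ is empty. Comparing $v$ with $\sum_jc_jN_j$ and using Jensen's inequality gives
$$\|(I-P)v\|^2\le\sum_j\sum_{i\in\mathcal B_j}(v_i-c_j)^2\le m^2nh\,|v|_2^2 .$$

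The factors defining $H_w$ are bounded and Lipschitz as maps from the supremum norm to the operator norm. This bounds $\|A\|$. Since $AP=0$, it also bounds $\|A\mathbf f_l\|$.

Finally, $H_w^{\mathrm T}=W^{-1}H_wW$ and $(I-H_w)P=0$, so
$$H_w^{\mathrm T}\mathbf f_l=\mathbf f_l-\{W^{-1}(I-H_w)\}\{(I-P)W\mathbf f_l\}.$$
The first factor in braces is bounded and Lipschitz. The second is linear in $w$. By the first assertion and (i), its norm is at most $C\sqrt{nh}(\|w\|_\infty+|w|_2)$ for every real vector $w$. Subtracting the same identity for $w'$ completes the proof. ∎
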